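# From stochastic dominance to larger trade-offs: Sharp bounds for mean–semideviation models under a mean excess condition

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean–semideviation model of order $p$ is known to be consistent with stochastic dominance of degree $p+1$ for trade-off coefficients up to one. For unrestricted distributions this bound is final. This paper determines how the bound depends on the shape of the dominating outcome. If its mean excess function has slope at most $\beta$ below the mean, consistency holds, for every real $p\ge1$, up to an explicit and best possible constant $\alpha(p,\beta)$. The constant exceeds one for every finite $\beta>-1$, and the known theorem is the case $\beta=\infty$. For the standard semideviation and log-concave outcomes it equals $\sqrt{e(e-2)}\approx1.397$. If asset returns have a joint log-concave density and the feasible set is convex, every portfolio optimal for a positive trade-off up to this value is efficient under second and third degree dominance. Every larger value fails with two assets. For dominating outcomes with nonincreasing mean excess, the mean–standard deviation model is shown to be consistent up to an error that is exponentially small for small trade-offs.

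*Keywords:* Stochastic dominance; Mean-risk model; Semideviation; Mean excess function; Log-concavity

## 1. Introduction

A rule for choosing among uncertain outcomes should not select one that all risk-averse decision makers would exchange for the same feasible alternative. Mean-risk models, which go back to Markowitz (1959), pass this test only when the weight given to risk is small enough. Our aim is to find how large that weight may be.

Larger outcomes are preferred throughout. For a real $p\ge1$, risk is measured by the *semideviation of order $p$*,
$$r_X=\big(E(\mu_X-X)_+^p\big)^{1/p},\qquad \mu_X=EX .$$
This is the absolute semideviation $\bar\delta_X$ for $p=1$ and the standard semideviation $\bar\sigma_X$ for $p=2$. In these two cases Ogryczak and Ruszczyński (1999) proved that second degree stochastic dominance (SSD) of $X$ over $Y$ implies
$$\mu_X-\lambda r_X\ \ge\ \mu_Y-\lambda r_Y \tag{1}$$
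for $0<\lambda\le1$. They showed that the bound cannot be raised in general. For symmetric $X$ and $Y$ their results raise it to $2$ and $\sqrt2$, respectively.

Later work weakened the dominance relation and varied the risk measure. Gotoh and Konno (2000) studied third degree dominance. Ogryczak and Ruszczyński (2001) obtained (1) for integer $p$ under dominance of degree $p+1$, again for $\lambda\le1$. Fischer (2003) proved coherence in the same range, and Pichler (2024) related dominance defined by general norms to higher order risk measures. Rockafellar et al. (2006) and Han et al. (2023) characterized the monotone models built from general deviation measures. These characterizations concern all distributions at once, so for semideviations they return the bound one.

The distributions that force this bound are extremely skewed. We show that its exact value is governed by the slope of the *mean excess function*
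$$m_X(\eta)=E\{X-\eta\mid X>\eta\}.$$
The main result is Proposition 6. Suppose that $X$ dominates $Y$ in degree $p+1$ and that $m_X(\eta)-\beta\eta$ is nonincreasing for $\eta<\mu_X$, where $\beta>-1$. Then (1) holds for all $0<\lambda\le\alpha(p,\beta)$, where $\alpha(p,\beta)>1$ is computed from a generalized Pareto distribution and cannot be increased. No shape condition is placed on $Y$, or on $X$ above its mean. The condition on $X$ holds, subject to integrability, for every concave function of a log-concave or multivariate Student vector.

The proof counts crossings of two curves. This method is classical (Karlin and Novikoff, 1963; Barlow and Proschan, 1975), and Melbourne et al. (2025) recently used it to compare two-sided moments of centered log-concave variables. For $p=1$ and the distributions of Section 5, our constant can also be deduced from Proposition 2 and the inequality of Grünbaum (1960), in the form given by Fradelizi et al. (2025, Theorem 1.4). For $p>1$ that route loses sharpness, and the main step is a comparison of lower partial moments at all targets below the mean.

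Section 2 finds the critical trade-off of a single outcome. Section 3 proves the comparison, and Section 4 derives the main result. Portfolio selection is treated in Section 5 and the standard deviation in Section 6.

## 2. Stochastic dominance and critical trade-offs

Fix $p\ge1$. All outcomes are assumed to satisfy $E|X|<\infty$ and $E(-X)_+^p<\infty$. Put
$$F^{(2)}_X(\eta)=E(\eta-X)_+,\qquad G_X(\eta)=\big(E(\eta-X)_+^p\big)^{1/p},$$
so that $r_X=G_X(\mu_X)$. Dominance of degree $p+1$ (Fishburn, 1980) is defined by
$$X\succeq_{p+1}Y\iff G_X(\eta)\le G_Y(\eta)\quad\text{for all }\eta .$$
For $p=1$ this is SSD. We call $X\in Q$ *efficient in degree $p+1$* if every $Y\in Q$ with $Y\succeq_{p+1}X$ has the distribution of $X$.

For nonconstant $X$ define the *critical trade-off*
$$\alpha_X=\frac{r_X^{\,p-1}}{E\{(\mu_X-X)^{p-1}\mathbf 1_{X<\mu_X}\}}. \tag{2}$$
It equals $1/P\{X<\mu_X\}$ for $p=1$ and $\bar\sigma_X/\bar\delta_X$ for $p=2$. The following standard facts are proved in Appendix A.

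**Proposition 1.**

P1. *$G_X$ is convex and nondecreasing.*

P2. *For nonconstant $X$, the left derivative of $G_X$ at $\mu_X$ is $1/\alpha_X$, and $\alpha_X\ge P\{X<\mu_X\}^{-1/p}>1$.*

P3. *If $X\succeq_{p+1}Y$, then $\mu_X\ge\mu_Y$.*

P4. *If $p>1$, then $G_X(\eta)^p=p(p-1)\int_{-\infty}^\eta(\eta-t)^{p-2}F_X^{(2)}(t)\,dt$.*

By P4, SSD implies dominance of degree $p+1$. Hence efficiency in degree $p+1$ implies SSD efficiency.

The next proposition uses the slope argument of Ogryczak and Ruszczyński (1999, 2001), with the slope kept exact. Its converse rests on truncation, like the description of the domain of monotonicity of mean–variance preferences by Maccheroni et al. (2009).

**Proposition 2.** *Let $X$ be nonconstant and $\lambda>0$. Inequality (1) holds for every $Y$ with $X\succeq_{p+1}Y$ if and only if $\lambda\le\alpha_X$. If $\lambda>\alpha_X$, it fails for $Y=\min(X,c)$ with some $c>\mu_X$.*

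**Proof.** Let $X\succeq_{p+1}Y$ and $d=\mu_X-\mu_Y$. By P1–P3, $d\ge0$ and
$$r_Y=G_Y(\mu_Y)\ge G_X(\mu_X-d)\ge r_X-d/\alpha_X. \tag{3}$$
This gives (1) for $\lambda\le\alpha_X$.

Conversely, for $0<d<\bar\delta_X$ choose $c>\mu_X$ with $E(X-c)_+=d$. Then $Y=\min(X,c)\le X$ has mean $\mu_X-d$, and $G_Y=G_X$ on $(-\infty,c]$. By P2, $r_Y=r_X-d/\alpha_X+o(d)$ as $d\downarrow0$. Thus (1) fails for small $d$ if $\lambda>\alpha_X$. □

For the standard semideviation, moments alone give bounds above one. They apply to discrete outcomes too.

**Corollary 1.** *Let $p=2$, and let $X$ have variance $0<\sigma_X^2<\infty$. Then $\alpha_X^2\ge\sigma_X^2/(\sigma_X^2-\bar\sigma_X^2)$. If also $E(X-\mu_X)^4\le K\sigma_X^4$, then*
$$\alpha_X^2\ge\frac{2}{1+\sqrt{(K-1)/(K+3)}},$$
*and this bound is attained for every $K\ge1$.*

**Proof.** Assume $\mu_X=0$ and $\sigma_X=1$. Put $B=EX_+^2$ and $q=\alpha_X^{-2}=\bar\delta_X^2/(1-B)$. The Cauchy–Schwarz inequality gives
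$$\bar\delta_X^2/B\le P\{X>0\},\qquad \bar\delta_X^2/(1-B)\le P\{X<0\}.$$
Adding, we get $q\le B$, which is the first claim.

Apply Hölder's inequality $(EU^2)^3\le(EU)^2EU^4$ to $U=X_+$ and $U=(-X)_+$. It yields
$$K\ge\frac{B^3+(1-B)^3}{\bar\delta_X^2}=\frac1q\Big(\frac1{1-B}-3B\Big).$$
The bracket increases on $[1/2,1)$. So either $q<1/2$ or $K\ge1/(q(1-q))-3$. In both cases $2q\le1+\sqrt{(K-1)/(K+3)}$. A two-point distribution with mass $q\ge1/2$ at its lower point has $\alpha_X^{-2}=q$ and kurtosis $1/(q(1-q))-3$, so it attains the bound. □

For symmetric $X$, P2 and the first claim recover the constants $2$ and $\sqrt2$ quoted in Section 1.

## 3. The O–R diagram and the mean excess

Ogryczak and Ruszczyński (1999) call the graph of $F_X^{(2)}$ the Outcome–Risk (O–R) diagram. The height of this graph above its right asymptote is
$$S_X(\eta)=F_X^{(2)}(\eta)-(\eta-\mu_X)=E(X-\eta)_+ .$$
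Let $T_X(\eta)=P\{X>\eta\}$ and $b_X=\operatorname{ess\,sup}X$. On $(-\infty,b_X)$ we have $m_X=S_X/T_X$. There $\log S_X$ is locally Lipschitz, with derivative $-1/m_X$ almost everywhere.

For $-1<\beta<\infty$, let $\mathcal C_\beta$ consist of the constants and of all nonconstant $X$ such that
$$m_X(\eta)-\beta\eta\quad\text{is nonincreasing on }(-\infty,\mu_X). \tag{4}$$
Let $\mathcal C_\infty$ contain all outcomes. The classes grow with $\beta$ and are invariant under shifts and positive scalings. Condition (4) involves only the part of the diagram to the left of the mean. It excludes atoms there, since an atom makes $m_X$ jump upwards.

For finite $\beta$, our reference outcome is the generalized Pareto variable $R\ge0$ with
$$T_R(x)=(1+\beta x)^{-1-1/\beta},\qquad S_R(x)=(1+\beta x)^{-1/\beta}\qquad(0\le x<b_R).$$
Here $b_R=-1/\beta$ for $\beta<0$ and $b_R=\infty$ otherwise. For $\beta=0$ both functions are $e^{-x}$. We have $\mu_R=1$, $m_R(x)=1+\beta x$ on $[0,b_R)$, and $m_R(x)=1-x$ for $x\le0$. Thus $R\in\mathcal C_\beta$.

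Put $Z_\theta=\theta(R-1)$. For $X$ with mean zero and $\theta>0$, the gap between the diagrams of $X$ and $Z_\theta$ is
$$\Delta_\theta=F_X^{(2)}-F_{Z_\theta}^{(2)}=S_X-S_{Z_\theta}.$$
We first show that this gap changes sign at most once.

**Proposition 3.** *Let $X$ be nonconstant with mean zero, and let $b\le\min(b_X,b_{Z_\theta})$. Suppose that $m_X(\eta)-\beta\eta$ is nonincreasing on $(-\infty,b)$. If $t<b$ and $\Delta_\theta(t)<0$, then $t>-\theta$. Moreover, on $[t,b)$ we have $m_X<m_{Z_\theta}$ and the ratio $S_X/S_{Z_\theta}$ decreases.*

**Proof.** For $\eta\le-\theta$ we have $S_{Z_\theta}(\eta)=-\eta\le S_X(\eta)$, so $t>-\theta$. The function $h=\log(S_X/S_{Z_\theta})$ satisfies $h(-\theta)\ge0>h(t)$, and $h'=1/m_{Z_\theta}-1/m_X$ almost everywhere. Hence $m_X(u)<m_{Z_\theta}(u)$ for some $u\in(-\theta,t)$.

On $[-\theta,b)$ we have $m_{Z_\theta}(\eta)=(1+\beta)\theta+\beta\eta$, so $m_X-m_{Z_\theta}$ is nonincreasing there. It is therefore negative on $[u,b)$, and $h$ decreases on that interval. □

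A single crossing will suffice for $p=1$ and for $p\ge2$. The orders in between need more, which we obtain by varying the scale.

**Proposition 4.** *Let $X\in\mathcal C_\beta$, $\beta<\infty$, be nonconstant with mean zero. If $t<0$ and $\Delta_\theta(t)<0$, then $\Delta_\theta$ is negative and nonincreasing on $[t,0]$.*

**Proof.** Proposition 3 applies with $b=0$ at every scale. Together with continuity, it shows that $\Delta_\theta<0$ on $[t,0]$.

Fix $u\in[t,0)$. The function $\varphi(s)=S_{Z_s}(u)$ is continuous on $[0,\theta]$, and $\varphi(0)=-u\le S_X(u)<\varphi(\theta)$. Let $s_0<\theta$ be the largest solution of $\varphi(s)=S_X(u)$ in this interval. For $s_0<s\le\theta$ we have $\Delta_s(u)<0$, so $m_X(u)<m_{Z_s}(u)$ by Proposition 3. Therefore
$$T_X(u)=\frac{S_X(u)}{m_X(u)}>\frac{S_X(u)}{\varphi(s)}\,T_{Z_s}(u)\ge\frac{S_X(u)}{\varphi(s)}\,T_{Z_\theta}(u),$$
where the last step uses $u/s\le u/\theta$. Letting $s\downarrow s_0$ gives $T_X(u)\ge T_{Z_\theta}(u)$. Since $\Delta_\theta'=T_{Z_\theta}-T_X$ almost everywhere, the claim follows. □

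Now choose the scale so that the two semideviations agree.

**Proposition 5.** *Let $X\in\mathcal C_\beta$, $\beta<\infty$, be nonconstant, and let $\theta=r_X/r_R$. Then*
$$G_X(\mu_X-d)\ \ge\ \theta\,G_R(1-d/\theta)\qquad\text{for all }d\ge0 . \tag{5}$$

**Proof.** Assume $\mu_X=0$ and write $\Delta=\Delta_\theta$. We know that $G_X(0)=G_{Z_\theta}(0)$, and must show that $G_X\ge G_{Z_\theta}$ on $(-\infty,0)$. If $\Delta\ge0$ there, this follows from the definition for $p=1$ and from P4 for $p>1$.

Otherwise put $t_0=\inf\{t<0:\Delta(t)<0\}\in[-\theta,0)$. By Proposition 4, $\Delta$ is nonnegative on $(-\infty,t_0]$, and negative and nonincreasing on $(t_0,0]$. This cannot happen for $p=1$, where $\Delta(0)=0$. For $p>1$ set
$$J(\eta)=\int_{-\infty}^\eta(\eta-t)^{p-2}\Delta(t)\,dt .$$
By P4 the integral converges absolutely, $J(0)=0$, and we need $J(\eta)\ge0$ for $\eta<0$. This is clear for $\eta\le t_0$, so let $t_0<\eta<0$.

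Suppose that $p\ge2$. Define $w(t)=\big((\eta-t)/(-t)\big)^{p-2}$ for $t<\eta$, and $w(t)=0$ for $\eta\le t<0$. This function is nonincreasing, so $(w(t)-w(t_0))\Delta(t)\ge0$ for all $t<0$. Consequently,
$$J(\eta)=\int_{-\infty}^0w(t)(-t)^{p-2}\Delta(t)\,dt\ \ge\ w(t_0)J(0)=0 .$$

Suppose that $1<p<2$. Write
$$J(\eta)=\int_{-\infty}^{t_0}(\eta-t)^{p-2}\Delta(t)\,dt+\int_0^{\eta-t_0}u^{p-2}\Delta(\eta-u)\,du .$$
The first term is nonincreasing in $\eta\in(t_0,0]$, because $p<2$ and $\Delta(t)\ge0$. In the second term the integrand is negative and nonincreasing in $\eta$, while the interval grows with $\eta$. Thus $J$ is nonincreasing on $(t_0,0]$, and $J(\eta)\ge J(0)=0$. □

## 4. Semideviations as risk measures

Put $\alpha(p,\infty)=1$. For finite $\beta$, let $\alpha(p,\beta)$ be the critical trade-off of the reference outcome:
$$\alpha(p,\beta)=\alpha_R=\frac{\big(E(1-R)_+^p\big)^{(p-1)/p}}{E\{(1-R)^{p-1}\mathbf 1_{R<1}\}}>1 . \tag{6}$$
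Proposition 5 allows us to replace the slope of $G_X$ in (3) by that of $G_R$. This gives the main result.

**Proposition 6.** *Let $p\ge1$, $-1<\beta\le\infty$ and $X\in\mathcal C_\beta$. If $X\succeq_{p+1}Y$, in particular if $X$ dominates $Y$ under SSD, then*
$$\mu_X\ge\mu_Y\qquad\text{and}\qquad\mu_X-\alpha(p,\beta)\,r_X\ \ge\ \mu_Y-\alpha(p,\beta)\,r_Y .$$
*Equality in the second inequality requires $\mu_X=\mu_Y$.*

**Proof.** By P3, $d=\mu_X-\mu_Y\ge0$. For constant $X$ the result follows from $r_X=0\le r_Y$. For nonconstant $X$ and $\beta=\infty$ it follows from (3) and $\alpha_X>1$. In the remaining case, dominance, (5) and the convexity of $G_R$ give
$$r_Y\ \ge\ \theta\,G_R(1-d/\theta)\ \ge\ \theta r_R-d/\alpha_R\ =\ r_X-d/\alpha(p,\beta). \tag{7}$$

If the middle inequality were an equality for some $d>0$, then $G_R$ would be affine on an interval $[a,1]$ with $0<a<1$. However,
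$$\big(\tfrac{a+1}2-R\big)_+\le\tfrac12(a-R)_++\tfrac12(1-R)_+,$$
with strict inequality on the event $\{a<R<1\}$, which has positive probability. Taking $L^p$ norms gives $G_R(\frac{a+1}2)<\frac12G_R(a)+\frac12G_R(1)$, a contradiction. □

A convex combination of the two inequalities gives (1) for every $0<\lambda\le\alpha(p,\beta)$, strictly if $\mu_X>\mu_Y$.

**Corollary 2.** *Let $Q\subset\mathcal C_\beta$ and $0<\lambda\le\alpha(p,\beta)$. If $X$ maximizes $\mu-\lambda r$ over $Q$, then every $Y\in Q$ with $Y\succeq_{p+1}X$ has $\mu_Y=\mu_X$ and $r_Y=r_X$. In particular, a unique maximizer is efficient in degree $p+1$ and under SSD.*

**Proof.** Apply Proposition 6 with $Y$ as the dominating outcome. The case $\mu_Y>\mu_X$ contradicts maximality. So $\mu_Y=\mu_X$ and $r_Y\le r_X$, and maximality forces $r_Y=r_X$. □

No larger constant is possible, even if both outcomes belong to $\mathcal C_\beta$ and $X\ge Y$ almost surely. Indeed, let $\beta<\infty$ and $\lambda>\alpha(p,\beta)$. By Proposition 2, the criterion strictly prefers some $Y=\min(R,c)$, $c>1$, to $X=R$. For $\eta<c$ we have $m_Y(\eta)=m_R(\eta)-S_R(c)/T_R(\eta)$. The subtracted term is nondecreasing, so $Y\in\mathcal C_\beta$.

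The two classical orders have closed formulas. Put $\delta=\bar\delta_R=(1+\beta)^{-1/\beta}$. By P4,
$$\bar\sigma_R^2=2\int_0^1S_R(x)\,dx-1=\frac{(1+\beta)(1-2\delta)}{1-\beta}.$$
Hence, with limits taken at $\beta=0$ and $\beta=1$,
$$\alpha(1,\beta)=\frac{1+\beta}{1+\beta-\delta},\qquad\alpha(2,\beta)=\frac1\delta\sqrt{\frac{(1+\beta)(1-2\delta)}{1-\beta}} .$$

| $\beta$ | Distribution of $R$ | $\alpha(1,\beta)$ | $\alpha(2,\beta)$ |
|---|---|---|---|
| $-1/2$ | uniform | $2$ | $\sqrt{8/3}\approx1.633$ |
| $0$ | exponential | $e/(e-1)\approx1.582$ | $\sqrt{e(e-2)}\approx1.397$ |
| $1/2$ | Pareto, index 3 | $27/19\approx1.421$ | $3\sqrt3/4\approx1.299$ |
| $1$ | Pareto, index 2 | $4/3$ | $2\sqrt{2\log2-1}\approx1.243$ |
| $\infty$ | (no restriction) | $1$ | $1$ |

As $\beta\to\infty$, $R$ tends to zero in probability, so $\alpha(p,\beta)\to1$ by (6). As $\beta\downarrow-1$, $P\{R<1\}\to0$, so $\alpha(p,\beta)\to\infty$ by P2.

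## 5. Portfolio selection

To use Corollary 2 one needs (4) for all feasible outcomes. It can be verified once, from the joint distribution of the data.

A positive function $f$ on a convex set is *$s$-concave* if $f^s/s$ is concave, or if $\log f$ is concave when $s=0$. A random vector $\xi$ in $\mathbb R^n$ is *$\kappa$-concave* if
$$P\{\xi\in tA+(1-t)B\}\ge\big(tP\{\xi\in A\}^\kappa+(1-t)P\{\xi\in B\}^\kappa\big)^{1/\kappa}$$
for $0<t<1$ and all Borel sets $A,B$ of positive probability. For $\kappa=0$ the right side is the weighted geometric mean.

We use the following theorem of Borell (1975), due to Prékopa (1971) for $s=0$. If $\xi$ has a density that is $s$-concave on a convex set and zero elsewhere, with $s>-1/n$, then $\xi$ is $\kappa$-concave with $\kappa=s/(1+ns)$. If $\xi$ is uniform on a convex body, it is $1/n$-concave.

Throughout this section $\kappa>-1$ and
$$\beta=-\kappa/(1+\kappa).$$
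Log-concave densities give $\beta=0$. Multivariate Student distributions with $\nu>1$ degrees of freedom have $s=-1/(n+\nu)$ and give $\beta=1/(\nu-1)$. Uniform distributions on convex bodies give $\beta=-1/(n+1)$.

The next statement is a version of the familiar fact that an increasing failure rate implies a decreasing mean residual life.

**Proposition 7.** *Let $\xi$ be $\kappa$-concave, and let the outcome $X=f(\xi)$ be nonconstant, where $f:\mathbb R^n\to\mathbb R$ is concave. Then $m_X(\eta)-\beta\eta$ is nonincreasing on $(-\infty,b_X)$. In particular, $X\in\mathcal C_\beta$.*

**Proof.** The set $\{f>t\eta+(1-t)\eta'\}$ contains $t\{f>\eta\}+(1-t)\{f>\eta'\}$. Hence $T_X$ is a $\kappa$-concave function on $(-\infty,b_X)$, and both $T_X$ and $m_X$ are locally Lipschitz there.

At a point $\eta$ of differentiability put $h=-T_X'(\eta)/T_X(\eta)\ge0$. The tangent inequality gives
$$T_X(\eta+u)\le T_X(\eta)(1-\kappa hu)_+^{1/\kappa}\qquad(u\ge0),$$
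where the last factor is $e^{-hu}$ for $\kappa=0$. For $h>0$, integration over $u$ yields $h\,m_X(\eta)\le1/(1+\kappa)$. This is trivially true for $h=0$. Therefore $m_X'(\eta)=h\,m_X(\eta)-1\le\beta$ almost everywhere. □

For convex portfolio problems with a joint density and $p>1$, the ties allowed by Corollary 2 cannot occur.

**Corollary 3.** *Let $p>1$, and let the return vector $\xi$ be $\kappa$-concave, with a density on $\mathbb R^n$ and $E|\xi|^p<\infty$. Let $Q=\{w\cdot\xi:w\in W\}$ with $W\subset\mathbb R^n$ convex. For $0<\lambda\le\alpha(p,\beta)$, every maximizer of $\mu-\lambda r$ over $Q$ is efficient in degree $p+1$ and under SSD.*

**Proof.** Let $X=w\cdot\xi$ be a maximizer and let $Y=v\cdot\xi\in Q$ satisfy $Y\succeq_{p+1}X$. By Proposition 7 and Corollary 2, they have the same mean $\mu$ and the same semideviation $r$. If $r=0$, both equal $\mu$. Let $r>0$. Since $(X+Y)/2$ is feasible and has mean $\mu$,
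$$r\le r_{(X+Y)/2}\le\big\|\tfrac12(\mu-X)_++\tfrac12(\mu-Y)_+\big\|_p\le r .$$
Strict convexity of $L^p$ gives $(\mu-X)_+=(\mu-Y)_+$. Thus $(w-v)\cdot\xi=0$ with positive probability. As $\xi$ has a density, $w=v$. □

The example in Section 4 used a truncation, which is not a linear function of the returns. Nevertheless, the constant is already sharp for linear portfolios of two assets. The construction is in Appendix A.

**Proposition 8.** *Let $p\ge1$, $-1<\kappa\le1/2$ and $\lambda>\alpha(p,\beta)$. There is a bounded $\kappa$-concave vector $(X,Y)$, with a density on $\mathbb R^2$, such that $X\succeq_2Y$ and $\mu_X>\mu_Y$, while $Y$ is the unique maximizer of $\mu-\lambda r$ over $\{tX+(1-t)Y:0\le t\le1\}$.*

## 6. Standard deviation as risk measure

For the standard deviation no positive trade-off is consistent with SSD, even when the dominating outcome is exponential. The crossing argument still limits the size of the violation. In this section $p=2$, all variances are finite, and $R$ is exponential with mean one. By Proposition 7, the hypothesis on $X$ below holds for nonconstant concave functions of log-concave vectors.

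**Proposition 9.** *Let $X$ be nonconstant, with $m_X$ nonincreasing on all of $(-\infty,b_X)$. If $X\succeq_3Y$ and $d=\mu_X-\mu_Y\in(0,\sigma_X)$, then*
$$\sigma_X^2-\sigma_Y^2\ \le\ d^2+2d\,\sigma_X\log(\sigma_X/d).$$
*Equality holds for $X=R$ and $Y=\min(R,c)$, $c>0$.*

**Proof.** Normalize so that $\mu_X=\sigma_X=1$, and let $\Delta=F_X^{(2)}-F_R^{(2)}$. Apply Proposition 3 to $X-1$ with $\beta=0$, $\theta=1$ and $b=b_X-1$. Since $S_X=0$ on $[b_X,\infty)$, it shows that once $\Delta$ is negative it stays negative.

The variance is twice the area between the O–R diagram and its asymptotes (Ogryczak and Ruszczyński, 1999, Corollary 3). Hence $\int_{-\infty}^\infty\Delta=0$, and so $\int_{-\infty}^\eta\Delta\ge0$ for every $\eta$. By P4, $R\succeq_3X\succeq_3Y$.

Put $c=\log(1/d)$ and $U=\min(R,c)$. Then $\mu_U=1-d=\mu_Y$, and
$$E(c-Y)^2\ge E(c-Y)_+^2\ge E(c-R)_+^2=E(c-U)^2 .$$
Thus $\sigma_Y^2\ge\sigma_U^2=1-d^2-2cd$, which proves both claims. □

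**Corollary 4.** *Let $X$ be nonconstant, with $m_X$ nonincreasing on $(-\infty,b_X)$. If $X\succeq_3Y$, then for every $\lambda>0$,*
$$\mu_Y-\lambda\sigma_Y\ \le\ \mu_X-\lambda\sigma_X+\lambda e^{-1/\lambda}\sigma_X .$$

**Proof.** Keep the preceding normalization. For $0<d<1$,
$$\sigma_Y\ge\sigma_U\ge\operatorname{Cov}(U,R)=1-d(1+c).$$
Hence $\lambda(1-\sigma_Y)-d\le g(d)$, where $g(d)=\lambda d(1-\log d)-d$. The concave function $g$ attains its maximum $\lambda e^{-1/\lambda}$ at $d=e^{-1/\lambda}$. For $d\ge1$ we have $\lambda(1-\sigma_Y)-d\le\lambda-1=g(1)$. For $d=0$, apply the result to $Y-\varepsilon$ and let $\varepsilon\downarrow0$. □

The error term is optimal up to the factor $e$. Take $X=R$ and $Y=\min(R,c)$ with $c=1+1/\lambda$. Then $d=e^{-c}$ and $\sigma_Y\le1-cd$, so the criterion favors $Y$ by at least $\lambda cd-d=\lambda e^{-1-1/\lambda}$.

Corollary 4 also bounds the inefficiency of a Markowitz solution. Let $Y$ maximize $\mu-\lambda\sigma$ over $Q$. Suppose that some $X\in Q$ with the stated mean excess property still dominates $Y$ after payment of a sure fee $a$. Applying the corollary to $X-a$ gives $a\le\lambda e^{-1/\lambda}\sigma_X$. For $\lambda=0.1$ this is less than $5\cdot10^{-6}\sigma_X$.

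## 7. Concluding remarks

The unit bound on the trade-off is the endpoint of a scale of sharp bounds, indexed by the slope of the mean excess function below the mean. For each finite slope, one generalized Pareto distribution is extremal for all orders $p\ge1$. When returns have a joint log-concave density, the guaranteed range of trade-offs for the standard semideviation grows by almost 40%, regardless of the number of assets.

The finite-slope condition does not cover nonconstant outcomes with finitely many scenarios. For those, Proposition 2 gives the exact threshold of each outcome, and Corollary 1 gives, for $p=2$, a sharp lower bound on it in terms of kurtosis.

## Appendix A

### A.1. Proof of Proposition 1

P1. The function $\eta\mapsto(\eta-x)_+$ is convex and nondecreasing. The $L^p$ norm is convex, and it is monotone on nonnegative variables.

P2. By dominated convergence, the left derivative of $G_X^p$ at $\eta$ is $pE\{(\eta-X)^{p-1}\mathbf 1_{X<\eta}\}$. Since $r_X>0$, the chain rule gives the first claim. Hölder's inequality bounds the denominator in (2) by $r_X^{p-1}P\{X<\mu_X\}^{1/p}$.

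P3. Let $U=\min(Y,c)$, which belongs to $L^p$. As $\eta\to\infty$,
$$\eta-\mu_X\le G_X(\eta)\le G_Y(\eta)\le G_U(\eta)=\eta\,\|1-U/\eta\|_p=\eta-\mu_U+o(1).$$
So $\mu_X\ge\mu_U$. Now let $c\to\infty$.

P4. Apply Tonelli's theorem to the identity
$$(\eta-x)_+^p=p(p-1)\int_{-\infty}^\eta(\eta-t)^{p-2}(t-x)_+\,dt .\qquad\square$$

### A.2. Proof of Proposition 8

*The distribution.* Let $\ell(y)=1+\beta y$. Given $R$, let $V_0$ be uniform on $(-\ell(R),\ell(R))$. On the convex set $\{y\ge0,\ |v|<\ell(y)\}$, the density of $(R,V_0)$ is proportional to $\ell(y)^{1/\kappa-2}$, or to $e^{-y}$ if $\kappa=0$. It is $\kappa/(1-2\kappa)$-concave for $\kappa<1/2$ and constant for $\kappa=1/2$. By Borell's theorem, conditioning on any convex set of positive probability produces a $\kappa$-concave vector.

Let $R'$ be $R$ conditioned on $R\le c$, where $1<c<b_R$. Then $\mu_{R'}<1$. Since $R$ has no atoms, dominated convergence in (2) gives $\alpha_{R'}\to\alpha_R$ as $c\uparrow b_R$. Fix $c$ with $\alpha_{R'}<\lambda$.

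Let $(Y,V)$ be $(R,V_0)$ conditioned on
$$\{(y,v):\ |v|\le Ny,\ \ v\ge N(y-c)\}.$$
For $N\ge\max(1,2\beta)$ we have $0\le Y\le2(c+1)$, so $(Y,V)$ is bounded uniformly in $N$. As $N\to\infty$, the indicator of the conditioning event tends almost surely to $\mathbf 1_{R\le c}$. Hence $\mu_Y\to\mu_{R'}$ and $\alpha_Y\to\alpha_{R'}$. Fix $N$ so large that
$$\mu_Y<1,\qquad\alpha_Y<\lambda,\qquad N(c-1)>\max(1,1+\beta).$$

Put $a(y)=\min(\ell(y),Ny)$. Given $Y=y$, the variable $V$ is uniform between $\max(-a(y),N(y-c))$ and $a(y)$. Thus $E\{V\mid Y\}\ge0$, with equality on $\{Y\le1\}$. Also $V>0$ on $\{Y>c\}$, an event of positive probability, so $EV>0$.

Choose $0<\gamma<(\lambda/\alpha_Y-1)EV$, and put $D=V+\gamma$ and $X=Y+\varepsilon D$ with $\varepsilon>0$. The vector $(X,Y)$ is an invertible affine image of $(Y,V)$. It is therefore bounded and $\kappa$-concave, and it has a density. Clearly $\mu_X>\mu_Y$.

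*Optimality of $Y$.* The function $\psi(t)=\mu_{Y+tD}-\lambda r_{Y+tD}$ is concave. Since $Y$ has no atoms and $E\{V\mid Y\}=0$ on $\{Y<\mu_Y\}$,
$$\psi'(0)=ED-\lambda\,\frac{E\{(\mu_Y-Y)^{p-1}\mathbf 1_{Y<\mu_Y}(EV-V)\}}{r_Y^{\,p-1}}=EV+\gamma-\frac{\lambda\,EV}{\alpha_Y}<0 .$$
Hence $\psi(t)<\psi(0)$ for all $t>0$.

*Dominance.* Let $|D|\le M$. The density of $R$ is bounded for $\kappa\le1/2$, so the density of $Y$ is bounded by some $L$. Put $\eta_0=\gamma/(2N)$ and take $\varepsilon\le\eta_0/M$.

On $\{Y\le2\eta_0\}$ we have $D\ge\gamma-NY\ge0$, so $X\ge Y$. On the complement, $X>\eta_0$. Therefore $(\eta-X)_+\le(\eta-Y)_+$ for all $\eta\le\eta_0$.

For $\eta>\eta_0$ use the pointwise inequality
$$(\eta-X)_+\le(\eta-Y)_+-\varepsilon D\,\mathbf 1_{Y<\eta}+\varepsilon M\,\mathbf 1_{|Y-\eta|\le\varepsilon M}.$$
Since $E\{D\mid Y\}\ge\gamma$, it gives
$$F_X^{(2)}(\eta)-F_Y^{(2)}(\eta)\le-\varepsilon\gamma P\{Y<\eta_0\}+2LM^2\varepsilon^2 .$$
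As $P\{Y<\eta_0\}>0$, the right side is negative for small $\varepsilon$, independently of $\eta$. For such $\varepsilon$ we have $X\succeq_2Y$. □

## References

Barlow, R.E., Proschan, F., 1975. Statistical Theory of Reliability and Life Testing. Holt, Rinehart and Winston, New York.

Borell, C., 1975. Convex set functions in $d$-space. Periodica Mathematica Hungarica 6, 111–136.

Fischer, T., 2003. Risk capital allocation by coherent risk measures based on one-sided moments. Insurance: Mathematics and Economics 32, 135–146.

Fishburn, P.C., 1980. Continua of stochastic dominance relations for unbounded probability distributions. Journal of Mathematical Economics 7, 271–285.

Fradelizi, M., Langharst, D., Liu, J., Marín Sola, F., Tang, S., 2025. Grünbaum's inequality for Gaussian and convex probability measures. arXiv:2507.06759.

Gotoh, J., Konno, H., 2000. Third degree stochastic dominance and mean-risk analysis. Management Science 46, 289–301.

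Grünbaum, B., 1960. Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific Journal of Mathematics 10, 1257–1261.

Han, X., Wang, R., Wu, Q., 2023. Monotonic mean-deviation risk measures. arXiv:2312.01034.

Karlin, S., Novikoff, A., 1963. Generalized convex inequalities. Pacific Journal of Mathematics 13, 1251–1279.

Maccheroni, F., Marinacci, M., Rustichini, A., Taboga, M., 2009. Portfolio selection with monotone mean-variance preferences. Mathematical Finance 19, 487–521.

Markowitz, H.M., 1959. Portfolio Selection. Wiley, New York.

Melbourne, J., Roysdon, M., Tang, C., Tkocz, T., 2025. From simplex slicing to sharp reverse Hölder inequalities. arXiv:2505.00944.

Ogryczak, W., Ruszczyński, A., 1999. From stochastic dominance to mean-risk models: Semideviations as risk measures. European Journal of Operational Research 116, 33–50.

Ogryczak, W., Ruszczyński, A., 2001. On consistency of stochastic dominance and mean–semideviation models. Mathematical Programming 89, 217–232.

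Pichler, A., 2024. Higher order measures of risk and stochastic dominance. arXiv:2402.15387.

Prékopa, A., 1971. Logarithmic concave measures with application to stochastic programming. Acta Scientiarum Mathematicarum (Szeged) 32, 301–316.

Rockafellar, R.T., Uryasev, S., Zabarankin, M., 2006. Generalized deviations in risk analysis. Finance and Stochastics 10, 51–74.
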